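# Global Convergence without Bounded Weights in Neural Network Training for Classifying Linearly Non-Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent on the population hinge loss of a bias-free two-layer ReLU network, for classes that lie in orthogonal subspaces. Long, Yin and Xin proved that the loss tends to zero if the weights stay bounded. This hypothesis is false on every active trajectory when a class of dimension $d$ has at most $d$ neurons. We remove it. For every step size, the loss of a class tends to zero if and only if the directions of its neurons do not merge, and the average loss over $T$ steps is then $O(T^{-1/3})$. For continuous densities, almost every initialization avoids merging at all sufficiently small step sizes. Hence two neurons per class give global convergence in every dimension. One neuron does not suffice, and with two the loss at step $t$ has exact order $t^{-1/3}$.

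## 1. Introduction

Convergence proofs for neural networks usually keep the weights in a compact set. They either take the network so wide that the weights hardly move, or assume that the trajectory is bounded. A narrow classifier can defeat both approaches: its loss may have infimum zero without attaining it, so that every successful run diverges.

We analyze such runs in the model of Long, Yin and Xin [8]. Each class fills a shell in its own subspace, so the classes are not linearly separable. We determine when gradient descent succeeds, how many neurons it needs, and how fast it converges.

### 1.1. Prior Works and Our Contributions

The closest result is [8, Theorem 3.2]. It shows that the class losses of the bias-free network are square summable along bounded trajectories. The proof uses a geometric condition, namely that the origin is interior to the convex hull of the normalized weights. This requires $d+1$ neurons for a class of dimension $d$. The sequel [9] on quantized activations also assumes bounded iterates. We know of no earlier work that removes the assumption in this model.

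Tangent-kernel analyses of classification [5, 12] require a width that depends on a kernel margin. Lyu and Li [10] handle divergent weights, but start after the data have been classified correctly. Nguyen et al. [11] treat a two-neuron network on three non-separable points of a line. The saddle avoidance theorems of [2, 7] concern critical points at finite distance, whereas the obstruction here lies at infinity.

Our contributions are:

- We give a necessary and sufficient condition for convergence, valid for every step size. It contains [8, Theorem 3.2]. Under the hypothesis of that theorem, we also obtain summable losses and convergent iterates.
- We prove convergence from almost every initialization for small step sizes, with no hypothesis on the trajectory. The required width falls from at least $d+1$ neurons per class to two, which is optimal.
- We prove the rate $T^{-1/3}$, show that it is exact for two neurons, and give a lower bound for every width up to $d$.

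We take from [8, 9] the decomposition by classes and the lower bound on the growth of a neuron. Charging losses to the growth of a squared norm goes back to the perceptron and was used for networks in [1]. Using a positive divergence to prove an almost-everywhere statement is in the spirit of Rantzer [13].

**Organization.** Section 2 describes the model and Section 3 states the results. Section 4 collects basic estimates. Section 5 treats arbitrary step sizes, and Section 6 treats generic initializations.

**Notations.** Norms are Euclidean, $\hat w=w/|w|$, and $\sigma(s)=\max(s,0)$. The letters $c,C$ denote positive constants that do not depend on time and may change from line to line.

## 2. Problem Setup

Let $\mathcal X=V_1\oplus\dots\oplus V_n$, where $n\ge2$ and $d_i=\dim V_i\ge2$. We assume the following.

1. **(Separability)** The $V_i$ are mutually orthogonal, and the inputs of class $i$ lie in $V_i$.
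2. **(Shells)** These inputs have a density $p_i$ on $S_i=\Lambda_i\{z\in V_i:m_i<|z|<M_i\}$. Here $0<m_i<M_i<\infty$, and $\Lambda_i$ is an invertible linear map of $V_i$.
3. **(Density bounds)** The ratio $\kappa_i=\sup_{S_i}p_i/\inf_{S_i}p_i$ is finite.

The data model of [8] is the case $\Lambda_i=I$.

The network has outputs $f_y(x)=\sum_j v_{y,j}\sigma(w_j\cdot x)$. As in [8], the output weights are fixed, $|v_{y,j}|=v>0$, and each $j$ has $v_{y,j}>0$ for at most one $y$. Put $P_y=\{j:v_{y,j}>0\}$ and $k_y=|P_y|$. The hidden weights $W=(w_j)$ are trained by
$$
l_i(W)=\mathbb E_{x\sim p_i}\sum_{y\ne i}\sigma(1-f_i+f_y),\qquad
W^{t+1}=W^t-\frac{\eta}{n}\sum_i\nabla l_i(W^t),
$$
with the convention $\sigma'(0)=0$. The misclassification probability of class $i$ is at most $l_i$.

The *own neurons* of class $i$ are the nonzero projections onto $V_i$ of the $w_j$ with $j\in P_i$. We assume that there is at least one at $t=0$, which is the initialization hypothesis of [8]. Let $\theta_i(W)$ be the largest angle between two own neurons, with $\theta_i=0$ if there is only one.

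## 3. Main Results

**Theorem 3.1.** *For every $\eta>0$,*
$$
l_i(W^t)\to0\quad\Longleftrightarrow\quad\theta_i(W^t)\not\to0 .
$$
*In that case $\frac1T\sum_{t<T}l_i(W^t)=O(T^{-1/3})$. If the iterates are bounded, then $k_i>d_i$, $\sum_tl_i(W^t)<\infty$, and the projection of $W^t$ onto $V_i$ converges to a zero of $l_i$.*

*Proof.* If $\theta_i\to0$, Lemma 4.2(1) keeps the loss away from zero. If the own neurons are bounded, Proposition 5.6 gives all the conclusions. If they are unbounded and $\theta_i\not\to0$, their largest norm increases to infinity by Lemma 4.1. The hypothesis of Proposition 5.4 then holds at some time, so $\theta_i$ is bounded below from that time on. Propositions 5.2 and 5.5 finish the proof. ∎

**Theorem 3.2.** *Let $k_i\ge2$. Suppose that $p_i$ is continuous on $S_i$, or that $k_i>\kappa_i$. There is an open set $\mathcal O$ of initializations, of full Lebesgue measure, with the following property. For each compact $\mathcal K\subset\mathcal O$ there is $\eta_0>0$ such that*
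$$
l_i(W^t)\to0,\qquad \frac1T\sum_{t<T}l_i(W^t)=O(T^{-1/3})
$$
*for all $W^0\in\mathcal K$ and $0<\eta\le\eta_0$.*

*Proof.* Let $\mathcal O$ consist of the initializations whose projection lies in one of the neighborhoods given by Proposition 6.3. It has full measure by Proposition 6.2, and finitely many of these neighborhoods cover the projection of $\mathcal K$. ∎

Suppose that all classes satisfy these hypotheses, and draw $W^0$ from any absolutely continuous law. Then the probability that the total loss and the classification error tend to zero approaches one as $\eta\to0$.

**Theorem 3.3.** *If $k_i\le d_i$, then for every $\eta>0$ the iterates are unbounded and, for large $T$,*
$$
\frac1T\sum_{t<T}l_i(W^t)\ge c\,T^{-(k_i-1)/(k_i+1)} .
$$
*If $k_i=2$ and $l_i(W^t)\to0$, then $l_i(W^t)=\Theta(t^{-1/3})$ and both own neurons have norm $\Theta(t^{1/3})$.*

*Proof.* Combine Propositions 5.6 and 5.7. ∎

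**Remark 1 (Non-orthogonal subspaces).** The theorems apply to any linearly independent subspaces after whitening. Write the second moment matrix as $\Sigma=\sum_iC_iC_i^\top$, where the columns of $C_i$ form a basis of $V_i$. The square matrix $\Sigma^{-1/2}[C_1,\dots,C_n]$ is orthogonal, so the spaces $\Sigma^{-1/2}V_i$ are mutually orthogonal. The whitened supports are ellipsoidal shells. This linear algebra is familiar from subspace clustering [3].

**Remark 2 (Biases).** If all neurons have positive biases $b_j$, the analogue of Theorem 3.2 is false. On an open set of initializations, all own neurons but one are inactive throughout $S_i$. These never move, and the remaining neuron is always inactive on half of the shell.

## 4. Preliminaries

### 4.1. Decomposition

The loss $l_i$ depends only on the projections of the weights onto $V_i$, and its gradients lie in $V_i$. So the classes evolve independently [8]. Fix $i$, drop it from the notation, and identify $V_i$ with $\mathbb R^d$. Let $\mu$ be the law of the input, and from now on put $M=\sup_S|x|$.

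Zero projections never move, and neurons outside all $P_y$ do not affect the loss. Denote the own neurons by $w_1,\dots,w_k$. Call the projections $u_j$ with $j\in P_y$, $y\neq i$, the *rivals*. A *state* $W$ consists of nonzero own neurons and arbitrary rivals. Set $\tau=1/(2v)$ and
$$
F=\sum_{j\le k}\sigma(w_j\cdot x),\quad F_y=\sum_{j\in P_y}\sigma(u_j\cdot x),\quad
a_y=\frac{1_{\{F<\tau+F_y\}}}{n-1},\quad a=\sum_{y\ne i}a_y .
$$
The normalized loss is
$$
L=\frac{l_i}{2v(n-1)}=\sum_{y\neq i}\mathbb E[a_y(\tau-F+F_y)].
$$
With $h=2v\eta(n-1)/n$, the iteration is $W^+=W+hX(W)$, where
$$
X_{w_j}=g_j:=\mathbb E[a\,1_{\{w_j\cdot x>0\}}x],\qquad
X_{u_j}=-\mathbb E[a_y1_{\{u_j\cdot x>0\}}x]\quad(j\in P_y).
$$
We also write
$$
r_j=|w_j|,\quad R=\max_jr_j,\quad q_j=\mathbb E[a1_{\{w_j\cdot x>0\}}],\quad Q=\sum_jq_j,\quad D=\mu(F=0).
$$
If $B$ is a constant with $\tau+F_y\le B$ on $S$ for all $y\ne i$, then on $S$
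$$
1_{\{F<\tau\}}\le a\le1_{\{F<B\}},\qquad \tau D\le L\le B\,\mathbb Ea\le B(D+Q). \tag{1}
$$
The inputs counted by $D$ activate no own neuron and give these neurons no gradient. Controlling $D$ is the main task.

We use two properties of the shell. First, there is $\Gamma$ such that $\mu(0\le e\cdot x\le\varepsilon)\le\Gamma\varepsilon$ for all unit vectors $e$ and all $\varepsilon>0$. When $\Lambda=I$, one may take $\Gamma=\kappa\sqrt d/m$. Second, there are $\rho\ge2\rho_0>0$ such that, for every unit vector $e$, the shell contains a closed ball $\mathcal B(e)$ of radius $\rho_0$ centered at $\rho_ee$, with $\rho_e\ge\rho$.

### 4.2. Growth of the Weights

Let $0\le b(x)\le1$, let $w\ne0$, and put $q=\mathbb E[b1_{\{w\cdot x>0\}}]$ and $g=\mathbb E[b1_{\{w\cdot x>0\}}x]$. As in [8, 9], integration over level sets gives
$$
|g|\le Mq,\qquad \hat w\cdot g\ge\int_0^\infty\sigma(q-\Gamma\varepsilon)\,d\varepsilon=\frac{q^2}{2\Gamma}. \tag{2}
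$$

**Lemma 4.1.** *Every rival satisfies $|u^t|\le|u^0|+h\Gamma M^2+hM$, so (1) holds with one $B$ for all $t$. Each $r_j$ is nondecreasing, and $Q_t\to0$. With $B_1=\frac32(2B+hM^2)(\Gamma B+hM)$,*
$$
(r_j^T)^3\le(r_j^0)^3+B_1hT,\qquad
\frac1T\sum_{t<T}Q_t\le k\sqrt{2\Gamma}\,B_1^{1/6}(hT)^{-1/3}. \tag{3}
$$

*Proof.* For a rival, (2) gives $|u^+|^2\le|u|^2-h|u|q^2/\Gamma+h^2M^2q^2$. Its norm therefore cannot increase when $|u|\ge h\Gamma M^2$. Each step has length at most $hM$, which proves the first claim.

For an own neuron, (1) and (2) give
$$
r_j^+\ge r_j+\frac{hq_j^2}{2\Gamma},\qquad q_j\le\frac{\Gamma B}{r_j},\qquad
(r_j^+)^2-r_j^2\le h(2B+hM^2)q_j. \tag{4}
$$
Since $r_j^+q_j\le\Gamma B+hM$, we get
$$
(r_j^+)^3-r_j^3\le\tfrac32r_j^+\big((r_j^+)^2-r_j^2\big)\le B_1h.
$$
The first inequality of (4) now yields $\sum_{t<T}q_j^2\le(2\Gamma/h)(B_1hT)^{1/3}$, and Cauchy–Schwarz proves (3). Finally, $q_j\to0$ by the first inequality of (4) if $r_j$ is bounded, and by the second otherwise. ∎

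### 4.3. Landscape

**Lemma 4.2.**

1. *There is $\varepsilon_0>0$ such that $L<3\varepsilon_0$ implies $\theta\ge\pi/4$.*
2. *If $Q=0$, then $F\ge\tau$ on $S$, $L=0$, and $k>d$.*

*Proof.* If $\theta<\pi/4$, then $F$ vanishes on the cone of half-angle $\pi/4$ about $-\hat w_1$. So $L\ge\tau D$ is bounded below.

If $Q=0$, the open set $S\cap\{0<F<\tau\}$ is null and hence empty. The shell is connected and $F$ is positive somewhere on it, so $F\ge\tau$ on $S$. Then $L=0$ by (1). If $k\le d$, some nonzero $x$ has $w_j\cdot x=0$ for $j<k$ and $w_k\cdot x\le0$. This contradicts $F\ge\tau$. ∎

**Lemma 4.3.** *The function $Q$ is continuous. Let $W,\tilde W$ be states whose own neurons have norms at least $\varepsilon$. Then*
$$
\langle X(W)-X(\tilde W),W-\tilde W\rangle\le C_\varepsilon|W-\tilde W|^2. \tag{5}
$$
*If a neuron has norm at least $\varepsilon$ in both states, its components of $X$ differ by at most $C_\varepsilon|W-\tilde W|$. If all rivals vanish in both states, the left side of (5) is at least $-C|W-\tilde W|^2$, with $C$ independent of $\varepsilon$.*

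*Proof.* The weights $a_y$ and $\tilde a_y$ differ only where $|F-F_y-\tau|\le\zeta:=C|W-\tilde W|$. Suppose $\zeta\le\tau/2$. By homogeneity, the part of this set in $\{|x|\le M\}$ meets each ray in length at most $4M\zeta/\tau$. Hence $\mathbb E|a_y-\tilde a_y|\le C|W-\tilde W|$, a bound that is trivial for larger $\zeta$.

It remains to vary the activation indicator with the weight held fixed. We have
$$
(1_{\{w\cdot x>0\}}-1_{\{\tilde w\cdot x>0\}})\,(w-\tilde w)\cdot x\ge0. \tag{6}
$$
Thus rivals contribute nonpositive terms to (5), and own neurons contribute nonnegative terms. If $|w|,|\tilde w|\ge\varepsilon$, the two indicators differ with probability at most $2\Gamma M|w-\tilde w|/\varepsilon$. All the claims follow. ∎

## 5. Convergence Analysis for an Arbitrary Step Size

We first bound $D$ on average, using the sum $s=\sum_jw_j$ of the own neurons.

**Lemma 5.1.** *There is $c_0>0$, independent of $k$ and of the weights, such that*
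$$
\mathbb E\big[1_{\{0<F<\tau\}}(\tau+\sigma(-s\cdot x))\big]\ge c_0\theta^2D .
$$
*When $\Lambda=I$, one may take $c_0=\tau/(90\kappa^2\sqrt d)$.*

*Proof.* Replacing each $w_j$ by $\Lambda^\top w_j$ changes angles by bounded factors, so assume $\Lambda=I$. Then $\mu$ is within a factor $\kappa$ of the uniform law on the shell. It suffices to prove the inequality with constant $\tau/(90\sqrt d)$ for the uniform law on a sphere. After rescaling the weights, this is the unit sphere.

*One great circle.* Take a great circle on which no $w_j\cdot x$ vanishes identically. Let $\ell\le\pi$ be the length of its part where $F=0$. We claim that
$$
\int_{\{0<F<\tau\}}(\tau+\sigma(-s\cdot x))\,d\alpha\ge\tfrac14\tau\sin\ell. \tag{7}
$$
We may assume $0<\ell<\pi$. Parametrize the circle by arc length $\alpha$ so that $\{F=0\}=[-\ell,0]$. Put $A_0=-s\cdot x(0)$ and $A_1=-s\cdot x(-\ell)$. Choose the orientation so that $A_0\ge A_1\ge0$; then $A_0>0$. We have
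$$
x(\alpha)\sin\ell=x(0)\sin(\alpha+\ell)-x(-\ell)\sin\alpha,
$$
and every $w_j\cdot x$ is nonpositive at both endpoints of the arc. Let $\alpha_0=\min(1/4,\tau/A_0)\sin\ell$. For $0<\alpha<\alpha_0$, it follows that
$$
0<F\le\frac{A_1\alpha}{\sin\ell}<\tau,\qquad
-s\cdot x\ge A_0\Big(1-\frac{2\alpha}{\sin\ell}\Big)\ge\frac{A_0}2 .
$$
The integral is at least $\alpha_0(\tau+A_0/2)$, which proves (7).

*Averaging.* Let $\omega,e$ be independent uniform unit vectors, and take the great circle through them. Given the circle, $\omega$ is uniform on it. Using $\sin\ell\ge\ell(\pi-\ell)/\pi$, we obtain
$$
\frac{\mathbb E\sin\ell}{2\pi}=\mathbb E\Big[1_{\{F(\omega)=0\}}\frac{\sin\ell}{\ell}\Big]\ge\frac1\pi\mathbb E\big[1_{\{F(\omega)=0\}}(\pi-\ell)\big].
$$
Let $w_1,w_2$ form the angle $\theta$. The number $\pi-\ell$ is at least the angle between their projections onto the plane of the circle. When $\hat w_1\cdot e$ and $\hat w_2\cdot e$ have opposite signs, that angle is at least $|\hat w_1\cdot e|+|\hat w_2\cdot e|$. In all cases, therefore,
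$$
\pi-\ell\ge|\hat w_1\cdot e|+|\hat w_2\cdot e|-|(\hat w_1+\hat w_2)\cdot e| .
$$
The right side is independent of $\omega$. Its mean is $2(1-\cos\frac\theta2)\,\mathbb E|\hat w_1\cdot e|\ge2\theta^2/(\pi^2\sqrt{2d})$. Averaging (7) gives the constant $\tau/(2\pi^3\sqrt{2d})\ge\tau/(90\sqrt d)$. ∎

**Proposition 5.2.** *Every trajectory satisfies*
$$
2c_0\sum_{t<T}\theta_t^2D_t\le\frac{|s^0|^2}{h}+(4B+hkM^2)\sum_{t<T}Q_t .
$$
*In particular, $\liminf\theta_t>0$ implies $\frac1T\sum_{t<T}L_t=O(T^{-1/3})$.*

*Proof.* Let $N(x)$ be the number of active own neurons, so that $\mathbb E[aN]=Q\le k$. Where $a>0$, we have $s\cdot x\le F<B$. By Lemma 5.1 and $\mu(0<F<\tau)\le Q$,
$$
\mathbb E[aN\,s\cdot x]\le BQ-\mathbb E[1_{\{0<F<\tau\}}\sigma(-s\cdot x)]\le2BQ-c_0\theta^2D .
$$
Insert this into $|s^+|^2\le|s|^2+2h\,\mathbb E[aN\,s\cdot x]+h^2M^2Q^2$ and sum over $t$. The last claim follows from (1) and (3). ∎

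On a successful trajectory, $\theta_t\ge\pi/4$ eventually. So for $\Lambda=I$, the resulting bound on $\limsup T^{-2/3}\sum_{t<T}L_t$ is polynomial in the dimension.

The next lemma shows that a neuron is pushed toward any uncovered direction in its own hyperplane. Put $\lambda=\min(\rho_0/M,\tau/(2B))$ and $\beta=\lambda^d/\kappa$.

**Lemma 5.3.** *Let $e$ be a unit vector with $F(e)=0$. Then $L\ge\frac12\tau\beta\,\mathbb Ea$. Suppose also that $w_j\cdot e=0$. If $z\cdot e\le0$, $\gamma\ge0$, and $z\cdot x\le\gamma$ on $S\cap\{a>0\}$, then*
$$
z\cdot g_j\le(\gamma+\beta\rho\,z\cdot e)\,q_j .
$$

*Proof.* The map $\Psi x=\lambda x+\rho_ee$ sends $S$ into $\mathcal B(e)$, and $\mu(\Psi E)\ge\beta\mu(E)$ for $E\subset S$. If $x\in S$ and $a(x)>0$, then $F(\Psi x)\le\lambda F(x)<\tau/2$. This proves the first claim.

Let $E=\{x\in S:a>0,\ w_j\cdot x>0\}$. If $w_j\cdot e=0$, then $\Psi E\subset E$ and $a=1$ on $\Psi E$. The function $\gamma-z\cdot x$ is nonnegative on $E$ and at least $-\rho\,z\cdot e$ on $\Psi E$. Since $\mu(E)\ge q_j$, we get $\gamma q_j-z\cdot g_j\ge-\beta\rho\,(z\cdot e)\,q_j$. ∎

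Let $r_*=\min_jr_j^0$, and define
$$
K=2(B+hM^2)\Big(\frac1{\beta\rho}+\frac h{r_*}\Big).
$$
A condition checked at a single iterate now rules out merging forever.

**Proposition 5.4.** *If $R\sin(\theta/2)>K$ at time $t_0$, then $\theta_t\ge\theta_*:=\min(\theta_{t_0}/2,\pi/3)$ for all $t\ge t_0$.*

*Proof.* Let $w_1$ be a longest own neuron at time $t_0$, and put $\varphi_t=\min_j\hat w_1^t\cdot\hat w_j^t$. The triangle inequality for angles gives $\varphi_{t_0}\le\cos\theta_*$. For $t\ge t_0$, we have $r_1\ge K$ and $r_1\sin\theta_*\ge K/2$. We show by induction that $\varphi_t\le\cos\theta_*$.

Let $j\neq1$ attain $\varphi=\varphi_t$. Since $w_j\cdot g_1\le\mathbb E[a\,\sigma(w_j\cdot x)]=w_j\cdot g_j$,
$$
w_1^+\cdot w_j^+\le w_1\cdot w_j+h\,z\cdot g_j+h^2M^2q_j,\qquad z=w_1+w_j. \tag{8}
$$
Note that $z\cdot x\le F<B$ where $a>0$. If $\varphi<0$, then (8) gives
$$
\varphi_{t+1}\le\frac{h(B+hM^2)}{Kr_*}\le\frac12\le\cos\theta_*.
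$$
If $\varphi\ge0$, take $e=-(\hat w_1-\varphi\hat w_j)/\sqrt{1-\varphi^2}$. Every own neuron $w$ satisfies $\hat w\cdot\hat w_1\ge\varphi\ge\varphi\,\hat w\cdot\hat w_j$, so $F(e)=0$. Also $w_j\cdot e=0$ and $z\cdot e=-r_1\sqrt{1-\varphi^2}\le-K/2$. Lemma 5.3 and (8) give $w_1^+\cdot w_j^+\le w_1\cdot w_j$. The norms do not decrease, so $\varphi_{t+1}\le\varphi$. ∎

To pass from averages to the last iterate, let $\delta$ be the distance from the origin to the convex hull of $\hat w_1,\dots,\hat w_k$. The geometric condition of [8] may never hold, but $\delta$ still tends to zero.

**Proposition 5.5.** *If $\theta_t\ge\theta_*>0$ for all large $t$, then $\delta_t\to0$ and $L_t\to0$.*

*Proof.* Let $z=\sum_j\lambda_j\hat w_j$ be the point of the hull nearest to the origin. Then $\hat w_j\cdot z\ge\delta^2$ for all $j$, with equality if $\lambda_j>0$. Some $\lambda_j$ is at least $1/k$, and for this $j$ we have $-kM\delta\le\hat w_j\cdot x\le0$ on $S\cap\{F=0\}$. Hence
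$$
D\le\Gamma kM\delta. \tag{9}
$$
By (1) and Lemma 4.1, it suffices to prove $\delta_t\to0$. If $\delta\ge\varepsilon$, then $F$ vanishes on the ball of radius $\varepsilon$ about $-\hat z$, so $D\ge c(\varepsilon)$. Proposition 5.2 therefore gives $\liminf\delta_t=0$.

*One step.* Each direction $\hat w_j$ moves by at most $2h|g_j|/r_j$, so
$$
|\delta^+-\delta|\le2hM\max_j(q_j/r_j)\to0. \tag{10}
$$
Suppose $0<\delta<1$, and set
$$
\gamma=\sup\{\sigma(\hat w_j\cdot x):j\le k,\ x\in S,\ a(x)>0\},\qquad \xi=h\sum_j\lambda_jq_j/r_j .
$$
If $\lambda_j>0$, the unit vector $e$ along $\delta^2\hat w_j-z$ satisfies $F(e)=0$, $w_j\cdot e=0$ and $z\cdot e=-\delta\sqrt{1-\delta^2}$. So Lemma 5.3 bounds $z\cdot g_j$. The vector $z+h\sum_j\lambda_jg_j/r_j$ is a nonnegative combination of the $\hat w_j^+$ with total weight at least one. Its norm is thus at least $\delta^+$, and
$$
(\delta^+)^2\le\delta^2+2\xi\big(\gamma-\beta\rho\,\delta\sqrt{1-\delta^2}\big)+M^2\xi^2. \tag{11}
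$$

*Claim: $\gamma_t\to0$ along any infinite sequence of times with $\delta_t\ge\varepsilon$.* Pass to a subsequence along which $\hat w_j\to e_j$ for all $j$ and $-\hat z\to x_0$. Then $e_j\cdot x_0\le-\varepsilon$. Let $J$ index the own neurons with $r_j\to\infty$, and put
$$
U=\{x:e_j\cdot x<0\ \text{for all }j\in J\},\qquad F_\infty=\sum_{j\notin J}(\lim r_j)\,\sigma(e_j\cdot x).
$$
On $U$ we have $F\to F_\infty$ pointwise. Since $\mu(0<F<\tau)\le Q\to0$, Fatou's lemma shows that the open set $U\cap S\cap\{0<F_\infty<\tau\}$ is empty. The set $U\cap S$ is connected, because $U$ is an open convex cone and $d\ge2$. It contains a positive multiple of $x_0$, where $F_\infty=0$. So $F_\infty$ vanishes on $U\cap S$, and hence on $\overline U$.

Where $a>0$, we have $\hat w_j\cdot x\le B/r_j$. Any limit of such points therefore lies in $\overline U$, and so has $e_j\cdot x\le0$ for every $j$. This proves the claim.

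*Conclusion.* For large $t$, we have $\delta_t\le\cos(\theta_*/2)$, and $\xi_t\to0$. By the claim and (11), $\delta_{t+1}\le\delta_t$ whenever $t$ is large and $\delta_t\ge\varepsilon$. Together with (10) and $\liminf\delta_t=0$, this gives $\limsup\delta_t\le\varepsilon$ for every $\varepsilon>0$. ∎

**Proposition 5.6.** *If the own neurons are bounded, then $k>d$, $\sum_tL_t<\infty$, and the state converges to a zero of $L$.*

*Proof.* The states lie in a compact set, and every limit point has $Q=0$. By Lemma 4.2, $k>d$ and $F\ge\tau/2$ on $S$ for large $t$. From then on, each step increases $\sum_jr_j^2$ by at least $2h\,\mathbb E[aF]\ge h\tau\,\mathbb Ea$. Thus $\sum_t\mathbb Ea_t<\infty$. Now $L\le B\,\mathbb Ea$, and each neuron moves by at most $hM\,\mathbb Ea$ per step. ∎

**Proposition 5.7.** *If $k\le d$, then $1+\sum_{t<T}L_t\ge cT^{2/(k+1)}$. If $k=2$ and $L_t\to0$, then $r_1,r_2=\Theta(t^{1/3})$ and $L_t=\Theta(t^{-1/3})$.*

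*Proof.* Choose a subspace of dimension $d-k+1$ orthogonal to $w_1,\dots,w_{k-1}$. The function $F$ vanishes on a closed half of it, and $F\le\tau/2$ within distance $\tau/(2kR)$ of that half. Intersecting with $\mathcal B(e)$, for a unit vector $e$ in that half, gives
$$
L\ge cR^{-(k-1)}. \tag{12}
$$
Lemma 5.3 also gives $Q\le k\,\mathbb Ea\le CL$. Put $Z_T=1+\sum_{t<T}L_t$. By (4), $R_t^2\le CZ_T$ for $t\le T$. So (12) yields $Z_T\ge cTZ_T^{-(k-1)/2}$, which is the first claim.

Now let $k=2$ and $L_t\to0$. Lemma 4.2 and Proposition 5.5 give $\delta_t\to0$, so $w_1\cdot w_2<0$ eventually. Write $w_2=-\alpha w_1-\alpha'e$, where $\alpha>0$, $\alpha'\ge0$, and $e\perp w_1$ is a unit vector. On $\mathcal B(e)\cap\{0<w_1\cdot x<\tau\}$ we have $0<F<\tau$. Hence $q_1\ge c/r_1$, and likewise $q_2\ge c/r_2$. By (3) and (4),
$$
r_j=\Theta(t^{1/3}),\quad q_j=\Theta(t^{-1/3}),\quad \xi_t=\Theta(t^{-2/3}),\quad\gamma_t=O(t^{-1/3}).
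$$
Take $C_1$ large and put $\zeta_t=\delta_t-C_1t^{-1/3}$. For large $t$, (11) shows that $\zeta_t>0$ implies $\zeta_{t+1}\le\zeta_t-ct^{-2/3}$. By (10), we always have $\zeta_{t+1}\le\zeta_t+Ct^{-2/3}$. So $\zeta_t$ becomes nonpositive at some large time, and each later positive excursion lasts a bounded number of steps. Thus $\delta_t=O(t^{-1/3})$. The bounds on $L_t$ follow from (1), (9) and (12). ∎

## 6. Convergence Analysis for Generic Initialization

We show that merging is a null event for the gradient flow. Proposition 5.4 then carries this to gradient descent at a small fixed step size, for all time.

**Lemma 6.1.** *As $h\to0$, the linear interpolations of the iterates, with time step $h$, converge to a semiflow $\Phi_t$. The convergence is uniform for bounded times and initial own norms at least $\varepsilon$. For such initial states,*
$$
|\Phi_tW-\Phi_t\tilde W|\le e^{C_\varepsilon t}|W-\tilde W|. \tag{13}
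$$
*Along each orbit, $\dot W=X(W)$ and $\dot L=-|X|^2$ except at finitely many times. Own norms are nondecreasing, rival norms are nonincreasing, and $R\le C(1+t)^{1/3}$. For each compact set $\mathcal C$ of states, there is $T_{\mathcal C}$ such that no orbit remains in $\mathcal C\cap\{L\ge\varepsilon_0\}$ for time $T_{\mathcal C}$.*

*Proof.* We use the standard argument for one-sided Lipschitz fields [4]. Since $X$ is bounded, (5) shows that the squared distance $\Delta$ between interpolations with steps $h,h'\le1$ satisfies $\dot\Delta\le C\Delta+C(h+h')$. Gronwall's inequality gives uniform convergence.

By Lemma 4.3, each neuron of the limit solves its differential equation while it is nonzero. The monotonicity of the norms follows from (2), so a rival that reaches zero stays there. Hence $\dot W=X(W)$ away from finitely many times. Now (5) gives uniqueness and (13). Between those times, $L$ is a $C^1$ function of the nonzero neurons with gradient $-X$.

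The bound on $R$ follows from $r_j\dot r_j\le Bq_j\le\Gamma B^2/r_j$. On $\mathcal C\cap\{L\ge\varepsilon_0\}$, Lemmas 4.2 and 4.3 bound $Q$ below. There $\sum_jr_j$ grows at a rate at least $Q^2/(2\Gamma k)$, which proves the last claim. ∎

**Proposition 6.2.** *Let $k\ge2$, and suppose that $p$ is continuous on $S$ or that $k>\kappa$. Then $\mathcal N=\{W:\theta(\Phi_tW)\to0\}$ is Lebesgue null.*

*Proof.* The set $\mathcal N$ is Borel and invariant. On its orbits $R\to\infty$, by Lemmas 4.2 and 6.1. Put $\varepsilon_1=\tau/(2kM)$. Call a time *narrow* if $\theta R<\varepsilon_1$, and *wide* otherwise.

*Step 1: on an orbit in $\mathcal N$, the wide times in $[0,T]$ have measure $o(T^{2/3})$.*

Take a large wide time. Let $w_1,w_2$ form the angle $\theta$, and let $e$ be the unit vector along $\hat w_1-\hat w_2$. On $\mathcal B(e)$ we have $(\hat w_1-\hat w_2)\cdot x\ge\rho\theta/4$. Set
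$$
\psi(x)=\max_j\hat w_j\cdot x,\quad c_1=\min(\tau/k,\rho\varepsilon_1/4),\quad E=\{x\in\mathcal B(e):0<\psi<c_1/R\}.
$$
Consider the disc of radius $\rho_0/2$ that is concentric with $\mathcal B(e)$ and orthogonal to $w_1$. On it, $|\psi|\le2M\theta$. In the direction $\hat w_1$, the slope of $\psi$ lies in $[\cos\theta,1]$. Since $\theta$ and $1/R$ are small, each line through the disc in that direction meets $E$ in length at least $c_1/R$. So $\mu(E)\ge c/R$.

On $E$ we have $a=1$, the neuron $w_2$ is inactive, and a neuron attaining $\psi$ is active. By (6),
$$
\theta\sum_j|g_j-g_2|\ge\sum_j(\hat w_j-\hat w_2)\cdot(g_j-g_2)\ge\frac{\rho\theta}4\mu(E).
$$
Thus $|X|^2\ge c/R^2\ge c(1+t)^{-2/3}$ at all large wide times. Since $\int_0^\infty|X|^2dt<\infty$, the function $(1+t)^{-2/3}$ is integrable over the wide times. This proves the assertion.

*Step 2: on an orbit in $\mathcal N$, every rival reaches zero in finite time.*

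At a narrow time, $F\le kR(\sigma(\hat w_1\cdot x)+M\theta)<\tau$ on $S\cap\{\hat w_1\cdot x\le\tau/(2kR)\}$. The shell is centrally symmetric, so this set has volume at least $\frac12\operatorname{vol}(S)+c/R$. It therefore meets every half-space $\{u\cdot x>0\}$ in measure at least $c/R$.

By (2), a nonzero rival satisfies $\frac d{dt}|u|\le-c(1+t)^{-2/3}$ at narrow times. By Step 1, the integral of this bound over the narrow times diverges.

*Step 3: $\mathcal N$ is null within the space of states whose rivals all vanish.*

On this space $X$ is locally Lipschitz. The last claim of Lemma 4.3 gives $\operatorname{div}X\ge-C$ almost everywhere.

Suppose $\theta R<\varepsilon_1$. If some own neuron is inactive at $x\in S$, then $F(x)\le kRM\theta<\tau/2$. Hence $F\ge\tau$ exactly where $s\cdot x\ge\tau$, and all own neurons are active there. Consequently,
$$
g_j=\mathbb E[1_{\{w_j\cdot x>0\}}x]-\mathbb E[1_{\{s\cdot x\ge\tau\}}x].
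$$
Extend $p$ by zero, and let $I(e,b)=\int_{\{e\cdot x=b\}}|x|^2p\,d\mathcal H^{d-1}$. The coarea formula gives, almost everywhere in this region,
$$
\operatorname{div}X=\sum_j\frac{I(\hat w_j,0)}{r_j}-\frac{k\,I(\hat s,\tau/|s|)}{|s|}
\ge\frac k{\sum_jr_j}\Big(k\min_jI(\hat w_j,0)-\frac{I(\hat s,\tau/|s|)}{\cos\theta}\Big).
$$
Here $R$ is large, and we used $\sum_j r_j^{-1}\ge k^2/\sum_jr_j$ and $|s|\ge\cos\theta\sum_jr_j$.

If $p$ is continuous on $S$, dominated convergence shows that $I$ is positive and continuous at each point $(e,0)$. By compactness of the sphere, the ratios of the values of $I$ above tend to one uniformly as $R\to\infty$. Since $k\ge2$, the bracket is then bounded below by a positive constant. For general $p$, compare with the uniform density. The ratios are at most $\kappa+o(1)$, so the same conclusion holds if $k>\kappa$. In either case,
$$
\operatorname{div}X\ge c/R\quad\text{almost everywhere where }\theta R<\varepsilon_1\text{ and }R\text{ is large}.
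$$

On this space the flow is injective and locally bi-Lipschitz. So both divergence bounds hold at almost every time on almost every orbit. For almost every point of $\mathcal N$ in this space, Liouville's formula and Step 1 give, along integers $T\to\infty$,
$$
\log\det D\Phi_T=\int_0^T\operatorname{div}X(\Phi_tW)\,dt\ge cT^{2/3}-o(T^{2/3}).
$$
On the other hand, $X$ is bounded. For any bounded measurable set $E$, this gives
$$
\int_E\frac{\det D\Phi_T}{(1+T)^{kd}}=\frac{\operatorname{vol}(\Phi_TE)}{(1+T)^{kd}}\le C_E .
$$
The integrand tends to infinity almost everywhere on $E\cap\mathcal N$. By Fatou's lemma, $E\cap\mathcal N$ is null.

*Step 4: restoring the rivals.*

The flow is not injective when rivals vanish, so a further argument is needed. For a set $J$ of rivals, let $\Omega_J$ consist of the states in which exactly those rivals are zero. Give it its own Lebesgue measure. We show by downward induction on $|J|$ that $\mathcal N\cap\Omega_J$ is null. Step 3 is the base case, and $J=\emptyset$ gives the proposition.

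Fix $J'\supsetneq J$ and rationals $\varepsilon,\Delta>0$. Let $E$ consist of the $W\in\Omega_J$ such that $\Phi_\Delta W\in\mathcal N\cap\Omega_{J'}$ and all neurons outside $J'$ have norm at least $\varepsilon$ during $[0,\Delta]$. Write $W=(\zeta,u)$, where $u$ lists the rivals in $J'\setminus J$ and $\zeta$ lists the neurons outside $J'$. For two points of $E$ with the same $u$, Lemma 4.3 and (13) give
$$
|\zeta(\Delta)-\tilde\zeta(\Delta)|\ge(1-C_\varepsilon\Delta e^{C_\varepsilon\Delta})|\zeta-\tilde\zeta|\ge\tfrac12|\zeta-\tilde\zeta|,
$$
provided that $\Delta$ is small in terms of $\varepsilon$. Each slice of $E$ with $u$ fixed is then a Lipschitz image of a subset of the null set $\mathcal N\cap\Omega_{J'}$, in the same dimension. By Fubini's theorem, $E$ is null.

By Step 2, every orbit from $\mathcal N\cap\Omega_J$ leaves $\Omega_J$ in finite time. At a rational time $t_1$ shortly before that, it lies in one of these countably many null sets $E$. The map $\Phi_{t_1}$ is locally bi-Lipschitz on the open set of states in $\Omega_J$ that remain there through time $t_1$. Hence $\mathcal N\cap\Omega_J$ is null. ∎

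**Proposition 6.3.** *Every state $W\notin\mathcal N$ has an open neighborhood and an $h_0>0$ such that gradient descent from that neighborhood has $L_t\to0$ for all $0<h\le h_0$.*

*Proof.* For $h\le1$ and initial states near $W$, we can use common bounds for the rivals and for $B$, $1/r_*$ and $K$. By Propositions 5.4–5.6, it suffices to show that the iterates either reach $R\sin(\theta/2)>K$ or remain bounded.

If the flow orbit of $W$ is unbounded, it reaches $R\sin(\theta/2)>K$, because $\theta\not\to0$. This condition is open, so Lemma 6.1 transfers it to nearby initial states and small $h$.

If the flow orbit is bounded, it reaches $L<\varepsilon_0$ by Lemma 6.1. Nearby iterates with small $h$ then reach $L<2\varepsilon_0$. Fix $R_*>K/\sin(\pi/8)$. By Lemma 4.2, any iterate with $L<3\varepsilon_0$ and $R\ge R_*$ meets the criterion.

Let $\mathcal C$ be the compact set of states with own norms in $[r_*,R_*+2]$ and rivals within their common bound. For small $h$, a run started in $\mathcal C$ follows the flow for $\lceil T_{\mathcal C}/h\rceil$ steps, with error less than $\varepsilon_0$ in $L$ and less than $1$ in $R$. Start such a block with $L<2\varepsilon_0$ and $R<R_*$. At its end, the flow has either $R>R_*+2$ or $L<\varepsilon_0$.

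In the first case, the iterate has $R>R_*$ and $L<3\varepsilon_0$, so it meets the criterion. In the second case it has $L<2\varepsilon_0$, so it either meets the criterion or starts another block. If the blocks continue forever, then $R<R_*$ at all times, and the iterates are bounded. ∎

## 7. Conclusions and Future Work

In the bias-free model of [8], gradient descent fails only if all own neurons of a class merge into one direction. For continuous densities and at least two neurons per class, almost every initialization avoids this at all sufficiently small step sizes. The width two is optimal, and so is the exponent $1/3$ at that width.

Three questions remain open. Our threshold $\eta_0$ is not explicit, and we have not shown that one step size works for almost every initialization. For $3\le k_i\le d_i$, we do not know whether typical runs attain the lower bound of Theorem 3.3. Finally, we treat non-orthogonal subspaces only after whitening.
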